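\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathbf{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}

\title{Rounding Can Beat Exact Averaging:\\ Load Balancing with Log-Concave Stochastic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load balancing of indivisible tokens is usually judged by how well it imitates the continuous process, in which matched nodes average their loads exactly. We show that on random inputs the discrete process can be polynomially \emph{faster} than the continuous one.

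Let the $n$ initial loads be independent samples from a log-concave distribution with standard deviation $\sigma\le n^{1/2-\varepsilon}$, and put $N=\sigma^2\log n$. Consider the standard balancing circuit on a torus of constant dimension $r$ and even side, with $\sigma\ge(\log n)^{1/r}$. Exact averaging and randomized rounding need $\Omega(N^{2/r})$ steps to reach constant discrepancy. If every flow is rounded up instead, then with high probability $O(N)$ steps suffice on the cycle, $O(\sqrt N\log N)$ for $r=2$, and $O(N^{2/(r+2)})$ for $r\ge3$. No rounding rule improves these orders, except possibly by the logarithm for $r=2$. On the cycle no distributed algorithm does.

For symmetric log-concave inputs with $\sigma\ge1$, we also show that every connected circuit of constant period has a precomputed rounding schedule that reaches constant discrepancy in $\Ot(\sigma^2)$ steps. The best such universal bound for exact averaging is $\Ot(\sigma^4)$. A main ingredient is a concentration inequality for the nonlinear discrete process that does not deteriorate with time.
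\end{abstract}

\section{Introduction}

In iterative load balancing, the nodes of a graph hold tokens and repeatedly even out their loads with their neighbors. The aim is to reduce the \emph{discrepancy}, which is the largest load minus the smallest. We study the \emph{balancing circuit model}, where a fixed list of matchings is used periodically and two matched nodes split their tokens as evenly as possible. The only freedom left is who receives the excess token when the sum is odd. We call any way of deciding this a \emph{rounding rule}.

\textbf{Discrete vs.\ Continuous Load Balancing.}
The usual benchmark for a rounding rule is the continuous process, where load is divisible. Rabani, Sinclair and Wanka~\cite{RSW} bounded the deviation from this process for arbitrary rounding. Sauerwald and Sun~\cite{SS} proved that, on circuits of constant period, randomized rounding reaches constant discrepancy within the spectral time bound of the continuous process. Berenbrink et al.~\cite{B+} lowered the constant to $3$ and covered arbitrary graphs. Deterministic schemes such as quasirandom diffusion~\cite{FGS} are also designed to make rounding errors cancel.

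\textbf{Stochastic Inputs.}
Cai and Sauerwald~\cite{CS} considered independent initial loads with standard deviation $\sigma$ and exponential tails. For randomized rounding and constant period, they bounded the discrepancy after $t$ rounds by $O(t^{-1/4}\sigma\log^{3/2}n+\sqrt{\log n})$. On $r$-dimensional tori they obtained the rate $t^{-r/4}$, with nearly matching lower bounds. These rates are those of the continuous process. The same exponent $1/4$ governs asynchronous continuous averaging: Elboim, Peres and Peretz~\cite{EPP} showed that i.i.d.\ values in $[-1,1]$ come within $\delta$ of each other in expected time $O(\delta^{-4}\log^2n)$, which is tight on the cycle.

This leaves open how fast a given circuit can balance a random input, and whether the continuous process is the limit. We show that it is not. Rounding changes a flow by at most half a token. However, a random input soon becomes so smooth that the continuous flows are smaller than this, although the discrepancy is still large. From then on the rounding rule determines the speed.

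Our inputs come from the following class. It is narrower than the class in~\cite{CS}, but it contains all four examples treated there: the uniform, binomial, Poisson and geometric distributions.

\begin{defi}\label{def:avg}
A distribution $D=(p_j)$ on $\mathbb N\cup\{0\}$ is \emph{log-concave} if its support is an interval and $p_j^2\ge p_{j-1}p_{j+1}$ for all $j$. In the \textbf{average case}, the $n$ initial loads are independent samples from a log-concave $D$, which may depend on $n$. Its mean is $\mu$, and its standard deviation satisfies $1\le\sigma\le n^{1/2-\varepsilon}$ for a constant $\varepsilon>0$. We write $N:=\sigma^2\log n$.
\end{defi}

\textbf{Our Results.}
Under the \emph{round-up rule}, a node with load $a$ that is matched to a node with load $b\le a$ sends it $\lceil(a-b)/2\rceil$ tokens. This rule is deterministic and has no memory or parameters. We first analyze it for the odd-even circuit on the torus of constant dimension $r$ and even side (see Section~\ref{sec:def}). The case $r=1$ is the cycle. Put $h_*:=N^{1/(r+2)}$.

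\begin{thm}\label{thm:upper}
Consider the odd-even circuit on the $r$-dimensional torus in the average case, with $\sigma\ge(\log n)^{1/r}$. There is a constant $h_0$ such that for $h_0\le h\le h_*$, with high probability the round-up rule reaches discrepancy at most $h$ within the following number of steps:
\[
O(N/h)\ \text{ if } r=1,\qquad O\big(\sqrt N\log(2h_*/h)\big)\ \text{ if } r=2,\qquad O\big(N^{2/(r+2)}\big)\ \text{ if } r\ge3 .
\]
\end{thm}

\begin{thm}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper} there is a constant $c>0$ such that for $1\le h\le ch_*$, with high probability the number of steps needed to reach discrepancy at most $h$ is
\begin{enumerate}[(a)]\itemsep0pt
\item $\Omega((N/h^2)^{2/r})$ for the continuous process and for randomized rounding;
\item $\Omega(N/h)$ if $r=1$, and $\Omega(N^{2/(r+2)})$ if $r\ge2$, for every rounding rule, even one that sees the whole input;
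\item $\Omega((N/h^2)^{1/r})$ for every distributed algorithm in which information travels one edge per step.
\end{enumerate}
\end{thm}

Thus for $r\ne2$, rounding up is optimal among all rounding rules up to a constant factor. On the cycle it improves the decay from $t^{-1/4}$ to $t^{-1}$. For $r\ge3$ the discrepancy collapses: it falls from order $h_*$ to a constant while the time grows by only a constant factor. At that moment the continuous process still has discrepancy $\Omega(h_*)$. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
Graph & Continuous or randomized & Round-up & Any rounding rule\\\hline
Cycle & $\Omega(N^2)$ & $O(N)$ & $\Omega(N)$\\
2-dim.\ torus & $\Omega(N)$ & $O(\sqrt N\log N)$ & $\Omega(\sqrt N)$\\
$r$-dim.\ torus, $r\ge3$ & $\Omega(N^{2/r})$ & $O(N^{2/(r+2)})$ & $\Omega(N^{2/(r+2)})$\\\hline
\end{tabular}
\caption{Steps to reach the constant discrepancy $h_0$ in the setting of Theorem~\ref{thm:upper}.}\label{tab}
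\end{table}

We next turn to arbitrary graphs. A \emph{schedule} labels each matching edge of each step \emph{up} or \emph{down}, independently of the loads, and the flow $(a-b)/2$ is rounded accordingly. Let $\partial A$ be the set of edges leaving a node set $A$. For $1\le v\le n/2$ let $\Phi(v):=\min_{1\le|A|\le v}|\partial A|/|A|$.

\begin{thm}\label{thm:universal}
Consider any circuit of $d=O(1)$ matchings whose union is a connected graph, in the average case with $D$ symmetric about its mean. There is a schedule, depending only on the circuit and on $D$, that with high probability reaches discrepancy $O(1)$ within $T\cdot\log^{O(1)}n$ steps, where
\[
T:=\max_{1\le v\le N}\ \frac1{\Phi(v)}\cdot\min\left\{\frac1{\Phi(v)},\sqrt{\frac Nv}\right\}\ \le\ \sigma^2\log n .
\]
\end{thm}

Keeping only the first term of the minimum gives $\Phi(N)^{-2}$. Up to logarithms, this is the bound that evolving sets~\cite{MP} yield for the continuous process, and it can be of order $N^2$. By Theorem~\ref{thm:lower}, the universal bound $\Ot(\sigma^2)$ is optimal up to logarithmic factors.

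The main obstacle to both upper bounds is that the rounding errors are biased and depend on the input. They could therefore build new imbalances on large scales while removing those on small scales. The next theorem controls this at all times. We write $x^{(t)}_A$ for the average load of $A$ after $t$ steps, and
\[
\eta(v):=1+\sqrt{N/v}+(\sigma\log n)/v .
\]

\begin{thm}\label{thm:conc}
There is an absolute constant $C_0$ such that in the average case, for every sequence of matchings, every schedule, every $t$ and every nonempty node set $A$,
\[
\Pro{\left|x_A^{(t)}-\Ex{x_A^{(t)}}\right|>C_0\,\eta(|A|)}\le n^{-10}.
\]
\end{thm}

\textbf{Related Protocols.}
Passing on a token when two loads differ by one is an old idea. It is the swap step of quantized consensus~\cite{KBS}, and it appears in protocols that move one token per edge and step on rings~\cite{GPR} and trees~\cite{HSW}. The closest result is due to Houle and Turner~\cite{HT}. They reduce any discrepancy $K$ to a constant in $O(Km)$ steps on the two-dimensional mesh and torus of side $m$. Our Lemma~\ref{lem:grid} is an analogue of their mesh bound, and our stacks play the role of the observers in~\cite{HSW}. Ghosh et al.~\cite{G+} showed that single-token moves reach discrepancy $O(\log n/\alpha)$ in $O(K/\alpha)$ steps on bounded-degree graphs with edge expansion $\alpha$. These are worst-case results, and on tori their times are polynomial in $n$. Second-order diffusion~\cite{MGS} gains speed differently, by remembering earlier flows and changing the continuous process itself.

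\section{Notation and Background}\label{sec:def}

Let $G=(V,E)$ be connected with $n$ nodes, where $n$ is sufficiently large. Logarithms are natural. Constants may depend on $d$, $r$ and $\varepsilon$, and $\Ot$ hides powers of $\log n$. With high probability (w.h.p.) means with probability $1-O(n^{-1})$. In the analysis we allow negative loads.

\textbf{Balancing Circuit.}
A circuit consists of matchings $\M^{(1)},\dots,\M^{(d)}$ with union $E$, repeated periodically. In particular, all degrees are at most $d$. A \emph{step} applies one matching and a \emph{round} applies one period. We also write $\M^{(s)}$ for the matrix that averages the entries of each pair matched in step $s$. After $t$ steps, the discrete load vector is $x^{(t)}$ and the continuous one is $\xi^{(t)}=x^{(0)}\M^{(1)}\cdots\M^{(t)}$.

\textbf{Cycles and Tori.}
Here $V=\Z_m^r$ with $m$ even. A round of the \emph{odd-even circuit} treats the dimensions $i=1,\dots,r$ in turn. It first matches coordinate $p$ with $p+1$ for all odd $p$, and then for all even $p$. A \emph{cube} of side $\ell$ is a product of $r$ intervals of $\ell$ consecutive coordinates.

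\textbf{Rounding Errors.}
In step $s$, the endpoints of a matching edge $\{u,w\}$ receive their average plus and minus an error $e^{(s)}_{uw}\in\{0,\pm\frac12\}$. Under \emph{randomized rounding} its sign is a fair coin. Given $t$ and a column vector $f$, put $f_s:=\M^{(s+1)}\cdots\M^{(t)}f$. Unfolding the recursion as in~\cite{RSW} gives
\begin{equation}\label{eq:err}
\langle\xi^{(t)},f\rangle=\langle x^{(0)},f_0\rangle,\qquad
\langle x^{(t)}-\xi^{(t)},f\rangle=\sum_{s=1}^t\sum_{\{u,w\}\in\M^{(s)}}e^{(s)}_{uw}\,\big(f_s(u)-f_s(w)\big).
\end{equation}

\textbf{Schedules and Stacks.}
Let $g(a,b)$ be $(a+b)/2$ rounded towards $a$. An edge labelled down maps $(a,b)$ to $(g(a,b),g(b,a))$. An edge labelled up produces the same two values in the opposite order.

We therefore picture one \emph{stack} of tokens on each node. The two stacks on a matching edge \emph{meet}, and their loads change from $(a,b)$ to $(g(a,b),g(b,a))$. If the label is up, they then trade places. The trajectories of the stacks depend only on the schedule.

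For an integer $k$ let $Y_k:=\sum_u\max\{x_u-k,0\}$. A \emph{$k$-cancellation} is a meeting of a stack of load greater than $k$ with one of load less than $k$.

\begin{lem}\label{lem:basic}
The following hold for every schedule.
\begin{enumerate}[(i)]\itemsep0pt
\item The map $S\colon x^{(0)}\mapsto x^{(t)}$ preserves the total load and the coordinatewise order. Moreover, $S(x+\one)=S(x)+\one$ and $S(-x)=-S(x)$.
\item A $k$-cancellation lowers $Y_k$ by at least one. Other meetings leave it unchanged.
\item Suppose that two stacks have loads $a>k>b$ at some time and meet later. Then one of them takes part in a $k$-cancellation by the end of that meeting.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\lceil j/2\rceil=\lfloor(j+1)/2\rfloor$, the function $g$ is nondecreasing in each argument. The rest of (i) is immediate. After a meeting of loads $a$ and $b$, the new loads differ by at most one, so they contribute $\max\{a+b-2k,0\}$ to $Y_k$. This gives (ii). Finally, $g(k+1,k)=k+1$ and $g(k-1,k)=k-1$. By monotonicity, a stack stays strictly on its side of $k$ until it takes part in a $k$-cancellation, which proves (iii).
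\end{proof}

\textbf{The Average-Case Setting.}
We need three standard consequences of log-concavity.

\begin{lem}\label{lem:input}
The following hold in the average case.
\begin{enumerate}[(i)]\itemsep0pt
\item Let $X\sim D$, and let $\zeta$ be independent and uniform on $[0,1)$. The law of $X+\zeta$ is the image of the density $\frac12e^{-|z|}$ under an $O(\sigma)$-Lipschitz map.
\item For each vector $f$, with probability at least $1-n^{-10}$,
\[
|\langle x^{(0)}-\mu\one,f\rangle|=O\big(\sqrt N\,\|f\|_2+\sigma\log n\,\|f\|_\infty\big).
\]
\item There is a constant $c_1>0$ such that, if $|A|\ge\log n$, each of the two events $\pm(x^{(0)}_A-\mu)\ge c_1\sqrt{N/|A|}$ has probability at least $n^{-\varepsilon/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Chebyshev's inequality, $p_i=\Omega(1/\sigma)$ for some $i$. By log-concavity, $p_j/\Pro{X\ge j}$ is nondecreasing on the support and $p_j/\Pro{X\le j}$ is nonincreasing. Hence $p_j\ge p_i\Pro{X\ge j}$ for $j\ge i$, and $p_j\ge p_i\Pro{X\le j}$ for $j\le i$. So the density of $X+\zeta$ at any point is at least $p_i$ times the smaller of its two tails there. The density $\frac12e^{-|z|}$ equals the smaller of its two tails. The increasing map between the two laws is therefore $(1/p_i)$-Lipschitz, proving (i). In particular, $X-\mu$ has exponential tails on the scale $\sigma$, and (ii) is Bernstein's inequality.

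For (iii), let $Z$ be a sum of $j$ independent copies of $X-\mu$. Then $\Ex{Z^2}=j\sigma^2$ and $\Ex{Z^4}=O(j^2\sigma^4)$. H\"older's inequality gives $\Ex{\max\{Z,0\}}=\frac12\Ex{|Z|}=\Omega(\sigma\sqrt j)$. By the Paley--Zygmund inequality, $\Pro{Z\ge c_0\sigma\sqrt j}\ge c_0$ for an absolute constant $c_0\in(0,1)$. Split $A$ into $\Theta(\log n)$ nearly equal blocks, with a small enough implied constant, and require this event in every block. The other sign is treated alike.
\end{proof}

We measure progress by $\Delta:=\max_u|x_u-\lfloor\mu\rfloor|$. It never increases, and the discrepancy is at most $2\Delta$. A set $A$ is \emph{$h$-centered} at a given time if $|x_A-\lfloor\mu\rfloor|\le h/4$.

\begin{lem}\label{lem:sixth}
If $\Delta\le h$ and $A$ is $h$-centered, then at least $|A|/6$ nodes of $A$ have load at most $\lfloor\mu\rfloor+h/2$. Likewise, at least $|A|/6$ have load at least $\lfloor\mu\rfloor-h/2$.
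\end{lem}

\begin{proof}
If the first claim fails, then $x_A-\lfloor\mu\rfloor>\frac56\cdot\frac h2-\frac h6=\frac h4$. The second is symmetric.
\end{proof}

\section{Proof of the Concentration Bound (Theorem~\ref{thm:conc})}

Order-preserving maps that conserve mass are nonexpansive in $\ell_1$, and those that commute with adding constants are nonexpansive in $\ell_\infty$~\cite{CT}. A schedule has both properties. We use them together to bound the gradient of an interpolation of $x^{(t)}_A$.

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
For $x\in\Z^V$ let $F_0(x)$ be the average of $S(x)$ over $A$. By Lemma~\ref{lem:basic}(i), adding one token to $x$ raises exactly one entry of $S(x)$ by one. So it raises $F_0$ by $0$ or $1/|A|$. Also $F_0(x+\one)=F_0(x)+1$. For $y\in\mathbb R^V$ define
\[
F(y):=\int_0^1F_0\big(\lfloor y+\theta\one\rfloor\big)\,d\theta ,
\]
where the floor is taken coordinatewise.

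Raising $y_w$ by $\delta\in[0,1]$ adds one token to the argument of $F_0$ on a set of $\theta$ of measure $\delta$. Hence $F$ is Lipschitz, and $0\le\partial_wF\le1/|A|$ almost everywhere. Shifting the range of integration shows that $F(y+\delta\one)=F(y)+\delta$, so $\sum_w\partial_wF=1$ almost everywhere. Consequently,
\[
\|\nabla F\|_\infty\le\frac1{|A|},\qquad \|\nabla F\|_2^2\le\|\nabla F\|_\infty\|\nabla F\|_1\le\frac1{|A|}.
\]
Let $y=x^{(0)}+\zeta$, with $\zeta$ independent and uniform on $[0,1)^V$. By Lemma~\ref{lem:input}(i) and Theorem~\ref{thm:tal}, with probability at least $1-n^{-10}$,
\[
|F(y)-\Ex{F(y)}|=O\left(\sigma\sqrt{\frac{\log n}{|A|}}+\frac{\sigma\log n}{|A|}\right).
\]
Finally, $x^{(0)}\le\lfloor y+\theta\one\rfloor\le x^{(0)}+\one$, so $0\le F(y)-x_A^{(t)}\le1$ always holds. The theorem follows.
\end{proof}

The expectation can be identified in both settings that we need.

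\begin{lem}\label{lem:mean}
We have $\Ex{x_u^{(t)}}=\mu$ for all $u$ and $t$ in each of these cases: (a) the round-up rule for the odd-even circuit on the torus; (b) any schedule on any graph, if $D$ is symmetric about its mean.
\end{lem}

\begin{proof}
(a) The maps $p\mapsto p+2$ and $p\mapsto1-p$, applied to any one coordinate, preserve every matching. They commute with the process and generate a transitive group. So all nodes have the same expected load, which must be $\mu$.

(b) Here $2\mu$ is an integer, $2\mu\one-x^{(0)}$ has the law of $x^{(0)}$, and $S(2\mu\one-x)=2\mu\one-S(x)$.
\end{proof}

\section{Proof of the Bounds for Cycles and Tori (Theorem~\ref{thm:upper}, Theorem~\ref{thm:lower})}

Throughout this section we write
\[
L_h:=(N/h^2)^{1/r}.
\]
This is the side of the largest cubes whose initial average is off by about $h$ somewhere on the torus. We have $L_{h_*}=h_*$ and $L_1=o(m)$. The assumption $\sigma^r\ge\log n$ is equivalent to $h_*\le\sigma$.

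We start with estimates for the vectors $f_s$ in \eqref{eq:err}. Let $\TV(f):=\sum_{\{u,w\}\in E}|f(u)-f(w)|$.

\begin{lem}\label{lem:kernel}
Let $1\le t\le m^2$.
\begin{enumerate}[(i)]\itemsep0pt
\item If $f$ is the indicator of a node, then $\|f_0\|_2^2\le\|f_0\|_\infty=O(t^{-r/2})$ and $\sum_{s=1}^t\TV(f_s)=O(\sqrt t)$.
\item If $f$ is the indicator of a cube of side $\ell$, then $\TV(f_s)\le2r\ell^{r-1}$ for all $s$, and $\|f_0-f\|_1=O(\sqrt t\,\ell^{r-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases $f_s$ is a product of $r$ functions of one coordinate, each evolving as on the cycle. On $\Z$, applying $j\ge1$ alternating matchings to a unit mass gives the values $2^{-j}\binom{j-1}{i}$, $0\le i<j$, in order and each on two consecutive nodes. This distribution has $\TV=O(j^{-1/2})$, and its mean distance from the start is $O(\sqrt j)$. Wrapping it around the cycle increases neither quantity, so its entries are then at most $1/m+O(j^{-1/2})$. Taking products gives the bound on $f_0$ and $\TV(f_s)=O((1+t-s)^{-1/2})$, proving (i).

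On the cycle, averaging two adjacent entries does not increase $\TV$. This gives the first part of (ii). Further, $\|f_0-f\|_1$ is twice the mass that has left the cube. For each $i$, the cube has $O(\ell^{r-1})$ nodes at distance $i$ from its complement, and their mass must travel distance at least $i$ to leave. Summing over $i$ gives $O(\ell^{r-1})$ times the mean distance travelled, which is $O(\sqrt t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Upper Bound)}

We extend the loads periodically to $\Z^r$ and run the round-up rule there. The core of the proof is the following deterministic statement. Its time bound is linear in $\ell$, whereas diffusion over distance $\ell$ takes time $\ell^2$.

\begin{prop}\label{prop:drop}
There is a constant $C_1=C_1(r)$ such that the following holds for all integers $H$ and $\ell\ge1$. Suppose that all loads are at most $H$ at the start of a round. Suppose also that throughout the next $C_1\ell$ rounds, at least one sixth of the nodes of every cube of side $2\ell$ have load at most $H-3r-1$. Then after these rounds all loads are at most $H-1$.
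\end{prop}

The proof has two parts, in the spirit of De Giorgi's method~\cite{DG}: nodes with load close to $H$ become sparse, and sparseness forces the maximum to drop. For the second part we compare with the grid $\{1,\dots,R\}^r$, $R$ even, equipped with the restrictions of the odd-even matchings.

Define the folding map $\rho\colon\Z\to\{1,\dots,R\}$ by $\rho(p)=p$ for $1\le p\le R$ and $\rho(1-p)=\rho(p)=\rho(p+2R)$, and apply it coordinatewise. It sends each matching edge of $\Z^r$ either to an edge of the corresponding grid matching or to one unmatched node. Hence if $y^{(t)}$ follows the round-up rule on the grid, then $y^{(t)}\circ\rho$ follows it on $\Z^r$.

On $\Z^r$ the coordinates of a stack move independently. Let its $i$-th coordinate be $p$ at the start of a round. After $j$ steps in dimension $i$, this coordinate is $p+j$ if $p$ is odd and $p-j$ if $p$ is even. In the $j$-th of these steps, the stack meets the one whose starting position has $i$-th coordinate
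\begin{equation}\label{eq:pi}
\pi_j(p):=\begin{cases}p+(2j-1),&p\text{ odd},\\ p-(2j-1),&p\text{ even},\end{cases}
\end{equation}
and agrees with its own in all other coordinates. Each $\pi_j$ is an involution. On the grid, $R$ steps in dimension $i$ take $p$ to $\rho(p\pm R)=R+1-p$. They reverse the order, so any two stacks in a common line of direction $i$ meet within $R/2$ rounds.

\begin{lem}\label{lem:grid}
On the grid, the round-up rule turns discrepancy at most $K\ge1$ into discrepancy at most $r$ within $(K-1)R/2$ rounds.
\end{lem}

\begin{proof}
Fix a dimension $i$. Name the stacks by their starting positions $(w,a)$, where $a$ is the $i$-th coordinate and $w$ lists the others. Stacks with the same $w$ form a \emph{line}, and stacks with the same $a$ form a \emph{layer}. Let
\[
\delta(a,b):=\max_w\,(x_{w,a}-x_{w,b}).
\]
A step in another dimension applies the same map to every layer. This map is monotone and commutes with adding integer constants, so it increases no $\delta(a,b)$.

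Suppose that all $\delta(a,b)\le J$, where $J\ge2$. A step in dimension $i$ acts within lines and preserves this bound. If $x_{w,a}-x_{w,b}=J$ after the step, then these two loads equal the previous maximum and minimum of line $w$. Since $g(k-1,k)=k-1$ and $g(k+1,k)=k+1$ for all $k$, both stacks had these loads before the step.

Thus once $\delta(a,b)\le J-1$ holds, it holds forever. It holds just after layers $a$ and $b$ meet, because then $\delta(a,b)\le1$. So every $R/2$ rounds lower the bound $J$ by one, until it is $1$. This happens in all dimensions simultaneously. Any two stacks are connected through at most $r$ lines, which proves the lemma.
\end{proof}

Let $B(u,a)$ be the set of nodes within $\ell_\infty$-distance $a$ of $u$. During $j$ rounds, the load of $u$ depends only on the starting loads in $B(u,2j)$. Call a node \emph{high} if its load is at least $H-r$.

\begin{lem}\label{lem:sparse}
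Let $R$ be even. Suppose that at the start of a round all loads are at most $H$, and that $B(u,rR)$ contains fewer than $R^r/(r+1)$ high nodes. Then $rR/2$ rounds later the load of $u$ is at most $H-1$.
\end{lem}

\begin{proof}
Define $y$ on the grid to be $H$ at the images under $\rho$ of the high nodes in $B(u,rR)$, and $H-r-1$ elsewhere. Then $y\circ\rho\ge x$ on $B(u,rR)$. The average of $y$ is less than $H-r$, so the minimum of the grid process started from $y$ is always at most $H-r-1$. By Lemma~\ref{lem:grid} with $K=r+1$, its maximum after $rR/2$ rounds is at most $H-1$. The claim follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drop}]
Let $J$ be a large integer, to be chosen depending only on $r$. Put $R:=2J\ell$ and $C_1:=(r+1)J$. Fix a node $o$ and write $B_a:=B(o,aR)$. In this proof, implied constants do not depend on $J$.

Call a meeting \emph{relevant} if it takes place inside $B_{r+3}$ during the first $J\ell=R/2$ rounds and is a $k$-cancellation for some $k\ge H-3r$. Replacing all starting loads outside $B_{r+4}$ by $H-3r$ does not affect these meetings. After this replacement, $\sum_{k\ge H-3r}Y_k\le9r^2|B_{r+4}|$. So by Lemma~\ref{lem:basic}(ii) there are $O(R^r)$ relevant meetings.

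Return to the original process and split these rounds into $J$ periods of $\ell$ rounds. Some period contains $O(R^r/J)$ relevant meetings. Let $t'$ be its start, and name the stacks by their positions at time $t'$. Let $X$ be the set of stacks in relevant meetings of this period, so that $|X|=O(R^r/J)$.

For a node $u$ and a tuple $\omega=(j_i,b_i)_{i\le r}\in(\{1,\dots,\ell\}\times\{0,1\})^r$, define a chain $u=u_0,u_1,\dots,u_q$ with $q\le2r$ as follows. For $i=1,\dots,r$, apply $\pi_{j_i}$ to the $i$-th coordinate, and then apply $\pi_1$ to it if $b_i=1$. The chains have three properties.
\begin{itemize}\itemsep0pt
\item Consecutive stacks of a chain meet during the period, by \eqref{eq:pi}.
\item For fixed $\omega$, each map $u\mapsto u_a$ is a bijection of $\Z^r$.
\item For fixed $u$, the endpoint runs exactly once through a cube of side $2\ell$ as $\omega$ varies. Indeed, coordinate $i$ changes by $2j_i-1-b_i$, with a sign that depends only on $u$.
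\end{itemize}

Let $u\in B_{r+1}$ be high at time $t'$. For at least one sixth of all $\omega$, the endpoint of its chain has load at most $H-3r-1$ at time $t'$. Truncate the loads along such a chain to the interval $[H-3r-1,H-r]$. They fall by $2r+1$ over at most $2r$ links, so they fall by at least two over some link. The two loads of that link lie strictly on opposite sides of an integer $k\ge H-3r$.

The chain lies in $B_{r+2}$, and its stacks stay in $B_{r+3}$ during the period. By Lemma~\ref{lem:basic}(iii), it therefore contains a stack of $X$. For fixed $\omega$, at most $(2r+1)|X|$ chains contain a stack of $X$. Counting pairs $(u,\omega)$ shows that at time $t'$ the number of high nodes in $B_{r+1}$ is at most
\[
6(2r+1)|X|=O(R^r/J).
\]
Choose $J$ so that this is less than $R^r/(r+1)$. By Lemma~\ref{lem:sparse}, all loads in $B_1$ are at most $H-1$ when $rR/2$ rounds have passed since $t'$. At most $R/2$ of the $C_1\ell$ rounds then remain, so the final load of $o$ is at most $H-1$.
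\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t_0:=2r\lceil h_*^2\rceil$. By \eqref{eq:err}, Lemma~\ref{lem:kernel}(i), Lemma~\ref{lem:input}(ii) and a union bound, w.h.p.\ at time $t_0$ we have
\[
\Delta=O\left(\sqrt N\,h_*^{-r/2}+\sigma\log n\cdot h_*^{-r}+\sqrt{t_0}\right)=O\big(h_*+h_*^2/\sigma\big).
\]
So $\Delta\le C_2h_*$ for a constant $C_2$. By Theorem~\ref{thm:conc} and Lemma~\ref{lem:mean}(a), w.h.p.\ we also have $|x_Q^{(t)}-\mu|\le C_0\eta(|Q|)$ for all cubes $Q$ of the torus and all $t\le n^2$. Assume both events.

For an integer $j$ with $h/2<j\le C_2h_*$ put $\ell_j:=\lceil C_3L_j\rceil$, where $C_3\ge1$ is a constant. Then $2\ell_j\le m$, and a cube $Q$ of side $2\ell_j$ has at least $C_3N/j^2$ nodes. As $j\le C_2\sigma$,
\[
\eta(|Q|)\le1+\frac j{\sqrt{C_3}}+\frac{C_2\,j}{C_3}.
\]
Choose $C_3$ and $h_0$ so large that every such cube is $j$-centered at all times $t\le n^2$, and that $j/2\ge3r+1$.

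Suppose that $\Delta\le j$ at the start of a round. By Lemma~\ref{lem:sixth}, Proposition~\ref{prop:drop} applies to $x$ with $H=\lfloor\mu\rfloor+j$, and to $-x$ with $H=-\lfloor\mu\rfloor+j$. Hence $\Delta\le j-1$ after $C_1\ell_j$ further rounds. So $\Delta\le h/2$ after a total of
\[
O\Big(h_*^2+N^{1/r}\sum_{h/2<j\le C_2h_*}j^{-2/r}\Big)
\]
steps, which is less than $n^2$. For $r=1$ this is $O(N/h)$, because $h_*^2=N/h_*$. For $r=2$ it is $O(\sqrt N\log(2h_*/h))$. For $r\ge3$ it is $O(h_*^2+h_*L_{h_*})=O(h_*^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}

We find cubes that start with too much or too little load, and we bound how fast their averages can change.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell:=\lfloor c'L_h\rfloor$ and $\theta:=c_1\sqrt{N/\ell^r}$, where the constant $c'\in(0,1)$ is so small that $\theta\ge2\cdot3^rh$. Since $h\le c\sigma$, we have $L_h^r\ge c^{-2}\log n$. By taking $c$ small, we can make $\ell^r/\log n$ exceed any given constant. Since $\ell^r\le N\le n^{1-\varepsilon}$, we can fix $\Omega(n^\varepsilon)$ disjoint cubes of side $\ell$.

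By Lemma~\ref{lem:input}(iii) and independence, w.h.p.\ one of these cubes has initial average at least $\mu+\theta$, and another at most $\mu-\theta$. If at time $t$ no cube average differs from its initial value by more than $\theta/2$, then the discrepancy exceeds $h$. In (a) and (b) it then also exceeds $h$ at all earlier times.

\textbf{Part (a).} Let $f$ be the indicator of one of the cubes, $Q$. The vector $f_0-f$ has sum zero and entries in $[-1,1]$. By Lemma~\ref{lem:kernel}(ii) and Lemma~\ref{lem:input}(ii), for a given $t\le\ell^2$, w.h.p.\ all our cubes satisfy
\[
|\xi_Q^{(t)}-x_Q^{(0)}|=O(\theta)\cdot\left(\Big(\frac t{\ell^2}\Big)^{1/4}+\Big(\frac{\log n}{\ell^r}\Big)^{1/2}\right).
\]
This is at most $\theta/4$ if $t\le c''\ell^2$ and the constants $c$ and $c''$ are small. That settles the continuous process.

Averaging two entries $a$ and $b$ lowers the squared norm by $(a-b)^2/2$. So the squared coefficients in \eqref{eq:err} sum to at most $2\|f\|_2^2=2\ell^r$. For randomized rounding, Azuma's inequality gives w.h.p.
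\[
|x_Q^{(t)}-\xi_Q^{(t)}|=O\big(\sqrt{\log n/\ell^r}\big)=O(\theta/\sigma)\le\theta/4
\]
for all our cubes, since $\sigma\ge(\log n)^{1/r}$. This completes (a).

\textbf{Part (b).} For any rounding rule, \eqref{eq:err} and Lemma~\ref{lem:kernel}(ii) give $|x_Q^{(t)}-\xi_Q^{(t)}|=O(t/\ell)$. This is at most $\theta/4$ if $t$ is a small constant multiple of $hL_h$. Since $h\le L_h$, such a $t$ also satisfies $t\le c''\ell^2$. So $\Omega(hL_h)$ steps are needed, which is the claim for $r=1$. For $r\ge2$, the process must first reach discrepancy $ch_*$, and this takes $\Omega(h_*^2)$ steps.

\textbf{Part (c).} The net flow over an edge during $t$ steps is determined by the random bits of the algorithm and the initial loads within distance $t$ of the edge. Let $t\le\ell/5$. The \emph{core} of a cube consists of its nodes at distance more than $\ell/4$ from its complement. It has at least $(\ell/3)^r\ge\log n$ nodes.

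Condition on the random bits and on all initial loads outside the cores. The total load of each cube at time $t$ is now a fixed number plus the initial load of its core. Group the cubes into pairs. In each pair, consider the event that the core of the cube with the larger fixed number exceeds its expected load by at least $3^{-r}\theta\ell^r$, while the other core has at most its expected load.

By Lemma~\ref{lem:input}(iii), these independent events have probability at least $n^{-\varepsilon/2}$ each. Any one of them implies discrepancy at least $3^{-r}\theta>h$. All of them fail with probability $\exp(-\Omega(n^{\varepsilon/2}))$, and a union bound over $t\le\ell/5$ finishes the proof.
\end{proof}

\section{Proof of the Universal Bound (Theorem~\ref{thm:universal})}

On the torus, rounding up moves the stacks along straight lines. On a general graph we use the labels to route them, as in permutation routing via matchings~\cite{ACG}. The next lemma states what we need. Its proof uses standard routing techniques and is deferred to Section~\ref{sec:route}.

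\begin{lem}\label{lem:meet}
Let $1\le v\le n/2$. There is a family $\mathcal A_v$ of $O(n\log n)$ sets, each with more than $v$ nodes, that covers $V$. There are also a random schedule of $\Ot(1/\Phi(v))$ rounds and a random collection of disjoint \emph{pairs} of nodes such that
\begin{enumerate}[(i)]\itemsep0pt
\item the stacks starting at the two nodes of a pair meet;
\item for $A\in\mathcal A_v$, any two distinct nodes of $A$ form a pair with probability $\Omega(1/(|A|\log n))$.
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:universal}}

We first show that repeating this schedule halves $\Delta$. As in~\cite{G+}, we use an exponential potential.

\begin{lem}\label{lem:halve}
Suppose that $\Delta\le h$ at the start of a round. Run $\lceil C(h+\log n)\log n\rceil$ independent copies of the schedule from Lemma~\ref{lem:meet}, for a large constant $C$. With probability at least $1-n^{-5}$, either some set in $\mathcal A_v$ is not $h$-centered at the start of some copy, or $\Delta\le h/2+1$ at the end.
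\end{lem}

\begin{proof}
Let $k_0:=\lfloor\mu\rfloor+\lfloor h/2\rfloor+1$, and let $a_k$ be the number of nodes with load greater than $k$. Since $Y_k=\sum_{j\ge k}a_j$,
\[
\Psi:=\sum_{k\ge k_0}2^{k-k_0}Y_k\ \le\ 2\sum_{k\ge k_0}2^{k-k_0}a_k .
\]
Consider a copy at whose start all sets in $\mathcal A_v$ are $h$-centered, and let $k\ge k_0$. By Lemmas~\ref{lem:sixth} and~\ref{lem:meet}, each node with load greater than $k$ is paired with a node of load less than $k$ with probability $\Omega(1/\log n)$. By Lemma~\ref{lem:basic}(iii), every such pair has a stack in a $k$-cancellation. One cancellation involves at most two pairs, so $Y_k$ drops by $\Omega(a_k/\log n)$ in expectation. Hence the copy shrinks $\Psi$ by a factor $1-\Omega(1/\log n)$ in expectation.

Replace $\Psi$ by zero from the first copy at whose start some set is not $h$-centered. Initially $\Psi\le n2^{h+1}$, and $\Psi$ is a nonnegative integer. By Markov's inequality, it is zero at the end with probability at least $1-n^{-6}$. If no replacement occurred, all loads are then at most $k_0$. The minimum load is treated symmetrically.
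\end{proof}

The first phase of the process needs no routing.

\begin{lem}\label{lem:linear}
Let $1\le v\le n/2$. Under any schedule, after $O(\log n/\Phi(v)^2)$ rounds we have w.h.p.\ $\Delta=O(\eta(v)+\log n/\Phi(v))$.
\end{lem}

\begin{proof}
The matrix $\M^{(1)}\cdots\M^{(d)}$ is doubly stochastic, with entries at least $2^{-d}$ on the diagonal and on all edges. Let $f$ be the indicator of a node $u$. By Theorem~\ref{thm:mp}, for a suitable $t=O(\log n/\Phi(v)^2)$ we have $\|f_0\|_2^2\le\|f_0\|_\infty\le5/v$. (For $v\le4$ this is trivial.) Lemma~\ref{lem:input}(ii) gives $|\xi^{(t)}_u-\mu|=O(\eta(v))$ for all $u$ w.h.p.

We bound the rounding errors by an entropy argument of the kind used in~\cite{BDKY}. Each $f_s$ is a probability vector. By Pinsker's inequality, averaging entries $a$ and $b$ raises the entropy by at least $(a-b)^2/(2(a+b))$. The total increase is at most $\log n$, and the terms $a+b$ sum to at most $t$. By Cauchy--Schwarz, the terms $|a-b|$ sum to at most $\sqrt{2t\log n}$. So \eqref{eq:err} gives $|x_u^{(t)}-\xi_u^{(t)}|\le\sqrt{t\log n}=O(\log n/\Phi(v))$.
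\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
We have $N\le n/2$ and $1/v\le\Phi(v)\le d$, so $d^{-2}\le T\le N$. Also $\eta(v)=\Ot(\sqrt{N/v})$ for $1\le v\le N$, and $\eta(N)\le3$.

Among the numbers $N,N/2,N/4,\dots$ that are at least $1$, let $v_0$ be the largest with $1/\Phi(v_0)\le\sqrt{N/v_0}$. It exists because $\Phi(v)\ge1$ for $v<2$. By Lemma~\ref{lem:linear}, after $\Ot(\Phi(v_0)^{-2})=\Ot(T)$ rounds with arbitrary labels, w.h.p.\ $\Delta=\Ot(\sqrt{N/v_0})$.

Now run one stage for each $v=2v_0,4v_0,\dots,N$. If $v_0=N$, run a single stage with $v=N$. We maintain a deterministic bound $h$ for $\Delta$, starting from the one just obtained. In stage $v$, as long as $h\ge4C_0\eta(v)+8$, we apply Lemma~\ref{lem:halve} and replace $h$ by $h/2+1$.

Stage $v$ starts with $h=\Ot(\sqrt{N/v})$ and makes $O(\log n)$ applications. It therefore takes $\Ot(\sqrt{N/v}/\Phi(v))$ rounds. For $v>v_0$ this is $\Ot(T)$ by the choice of $v_0$. If $v_0=N$, then $\Phi(N)\ge1$ and the single stage takes $\Ot(1)$ rounds.

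The resulting random schedule is independent of the input and has at most $n^2$ steps. Condition on it and apply Theorem~\ref{thm:conc} and Lemma~\ref{lem:mean}(b). W.h.p., for every stage $v$, all $A\in\mathcal A_v$ satisfy $|x_A^{(t)}-\mu|\le C_0\eta(v)$ at all times. They are then $h$-centered whenever Lemma~\ref{lem:halve} is applied in stage $v$. By a union bound over the $O(\log^2n)$ applications, w.h.p.\ we end with $\Delta\le4C_0\eta(N)+8=O(1)$. By averaging, some fixed outcome of the schedule succeeds w.h.p.\ over the input.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:meet}}\label{sec:route}

We partition $G$ into expanding parts, move stacks into the large parts, and pair them there. Write $\Phi:=\Phi(v)$ and $\varphi:=\Phi/(8\log n)$. All labels that we do not specify are down.

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
\textbf{Step 1: The partition.} Choose a partition of $V$ that minimizes
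\[
(\text{number of edges between different parts})+\varphi\sum_{\text{parts }W}|W|\log|W| .
\]
Splitting a set $A$ with $|A|\le|W|/2$ off a part $W$ lowers the second term by at least $\varphi|A|\log2$. So each $G[W]$ has edge expansion at least $\varphi\log2$.

Call a part \emph{large} if it has more than $v$ nodes, and let $U$ be the union of the other parts. For any $A\subseteq V$, let $e_A$ count the edges inside $A$ that join different parts. Making $A$ a part of its own changes the objective by at most $|\partial A|-e_A+\varphi|A|\log n$. Hence $e_A\le|\partial A|+\Phi|A|/8$, and
\[
\Phi\,|A\cap U|\le\sum_{W\subseteq U}|\partial(A\cap W)|\le|\partial A|+2e_A\le3|\partial A|+\Phi|A|/4 .
\]
In particular,
\begin{equation}\label{eq:exp}
|A\cap U|\ge|A|/2\quad\Longrightarrow\quad|\partial A|\ge\Phi|A|/12 .
\end{equation}

\textbf{Step 2: Reaching the large parts.} We claim that for every nonempty $I\subseteq V$, some schedule of $P=O(\log n/\Phi)$ rounds brings at least $|I|/3$ of the stacks starting in $I$ into $V\setminus U$.

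Form the digraph on $V\times\{0,\dots,dP\}$ with an arc from $(u,s-1)$ to $(w,s)$ whenever $w=u$ or $\{u,w\}\in\M^{(s)}$. Vertex-disjoint paths from the first layer to the last become trajectories of stacks if we label up exactly the matching edges that they cross. So if the claim fails, Menger's theorem gives a set $Z$ of fewer than $|I|/3$ vertices that meets every path from $I\times\{0\}$ to $(V\setminus U)\times\{dP\}$.

Let $A_s$ be the set of nodes $u$ such that $(u,s)$ can be reached from $I\times\{0\}$ while avoiding $Z$. It arises from $A_{s-1}$ by adding the missing matching partners and then removing the nodes $u$ with $(u,s)\in Z$. Thus $|A_s|\ge|I|-|Z|>2|Z|$. For every $u\in A_s\setminus U$, the path that stays at $u$ must meet $Z$. So $|A_s\setminus U|\le|Z|$, and \eqref{eq:exp} applies to $A_s$.

Consider a round starting at time $s$, in which $a$ additions occur and whose layers contain $z$ vertices of $Z$. Every edge of $\partial A_s$ is used in this round, so its inner endpoint is removed or its outer endpoint is added. Hence $a+z\ge|\partial A_s|/d$. With $\gamma:=\Phi/(12d)$ we get
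\[
|A_{s+d}|\ge|A_s|+a-z\ge(1+\gamma)|A_s|-2z .
\]
It follows that $|A_{dP}|\ge(1+\gamma)^P(|I|-2|Z|)\ge(1+\gamma)^P/3$. This exceeds $n$ for a suitable $P=O(\log n/\Phi)$, which proves the claim.

Apply the claim to $I=V$, then to the starting nodes not yet served, and so on. We obtain $O(\log n)$ alternative schedules such that each stack is brought into a large part by at least one. Let $\mathcal A_v$ consist of the preimages of the large parts under these permutations. Our random schedule begins with one of them, chosen uniformly.

\textbf{Step 3: Pairing.} We treat all large parts $W$ in parallel. Choose $\lfloor|W|/2\rfloor$ disjoint pairs in $W$ uniformly at random. Any given pair is chosen with probability at least $1/|W|$. By Theorem~\ref{thm:lr}, the pairs can be joined by simple paths in $G[W]$ whose length and edge congestion are at most an integer $\Lambda=O(\log n/\varphi)$.

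Let $q:=\lceil120\log n\rceil$. Cut a spanning tree of $G[W]$ into connected \emph{groups} of between $q$ and $(d+1)q$ nodes. To do so, repeatedly remove a minimal rooted subtree with at least $q$ nodes, and attach any remainder to an adjacent group. If $|W|<q$, let $W$ be a single group.

Keep each pair independently with probability $p:=1/(12(d+1))$, and \emph{mark} the stacks of the kept pairs. Following~\cite{LMR}, give each pair an independent uniform delay in $\{1,\dots,d\Lambda\}$. We run $(d+1)\Lambda$ phases, in which each marked stack has a \emph{target}, initially its own node. After the delay, the target of the first stack of a pair advances along the path by one edge per phase. The target of the second stack never moves.

Each node is an endpoint of at most one path and lies on at most $d\Lambda$ paths. So the number of targets in a group $\Gamma$ at a given phase is a sum of independent variables in $[0,2]$, with mean at most $3p|\Gamma|\le q/4$. By a Chernoff bound it exceeds $q/2$ with probability at most $e^{-q/24}\le n^{-5}$. If this happens for any group and phase, we discard all pairs. There are at most $n$ groups and $O(n\log^2n)$ phases, so each chosen pair still survives with probability at least $p/2$.

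It remains to keep every marked stack in the group of its target. Any permutation of the stacks on a connected set of $O(q)$ nodes is a product of $O(q^2)$ swaps along edges, and so takes $O(q^2)$ rounds. The adjacency graph of the groups has degree $O(q)$ and thus an edge coloring with $O(q)$ colors.

In each phase we go through the colors. For two groups joined by the current color, we permute their stacks so that the marked stacks that must cross between them do so, while the other marked stacks stay in their groups. There is always room: each marked stack in a group has its old or its new target there, so there are at most $q$ of them. A phase thus takes $O(q^3)$ rounds.

After the last phase, the two stacks of each pair lie in one group, and $O(q^3)$ further rounds let all pairs meet. The total length is $P+O(\Lambda q^3)=O(\log^5n/\Phi)$ rounds. We name each pair by the nodes at which its stacks were before Step~2. Then (i) holds, and two nodes of $A\in\mathcal A_v$ form a pair with probability at least $\Omega(1/\log n)\cdot|A|^{-1}\cdot p/2$, which is (ii).
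\end{proof}

\section{Discussion}

\textbf{Rounding versus Averaging.}
The exponents on the torus have a simple interpretation. Deviations of height $h$ extend over distance $L_h$. Averaging removes them in time about $L_h^2$, while a steady flow of one token per edge needs time about $hL_h$. The two times agree at $h=h_*$. Below this height, the cost $hL_h$ of halving the discrepancy grows as $h$ falls if $r=1$, stays constant if $r=2$, and shrinks if $r\ge3$. These are the three cases of Theorem~\ref{thm:upper}.

\textbf{Open Problems.}
For $r=2$, our upper and lower bounds differ by a factor $\log N$. For $r\ge3$, we proved optimality only among rounding rules, and protocols that change the flows by more than a rounding error may be faster. We have not optimized the constant $h_0$.

Log-concavity enters only through Lemma~\ref{lem:input}. We do not know whether exponential tails alone suffice for Theorem~\ref{thm:upper}. Theorem~\ref{thm:universal} uses the symmetry of $D$ to identify the expected loads, and its schedule is computed from the whole graph. It would be interesting to obtain the same bound with a local rule and without symmetry.

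\appendix
\section{Concentration, Mixing and Routing Tools}

The first result is the inequality for the exponential measure, composed with a Lipschitz map in each coordinate.

\begin{thm}[Talagrand~\cite{T}; Bobkov and Ledoux~\cite{BL}]\label{thm:tal}
Let $y$ have independent coordinates, each distributed as the image of the density $\frac12e^{-|z|}$ under a $\kappa$-Lipschitz map. Let $F$ be Lipschitz, with $\|\nabla F\|_2\le\alpha$ and $\|\nabla F\|_\infty\le\beta$ almost everywhere. Then for an absolute constant $c>0$ and all $\delta>0$,
\[
\Pro{|F(y)-\Ex{F(y)}|\ge\delta}\le2\exp\left(-c\min\left\{\frac{\delta^2}{\kappa^2\alpha^2},\frac\delta{\kappa\beta}\right\}\right).
\]
\end{thm}

\begin{thm}[{Special case of \cite[Theorem 5]{MP}}]\label{thm:mp}
Let $\mathbf P$ be an irreducible doubly stochastic $n\times n$ matrix whose diagonal entries are at least $\gamma\in(0,1/2]$. Let $4\le v\le n/2$, and suppose that $\sum_{u\in A,w\notin A}\mathbf P_{u,w}\ge\alpha|A|$ whenever $|A|\le v$. Then $|\mathbf P^j_{u,w}-1/n|\le4/v$ for all $u,w$ and all $j\ge1+4(\gamma\alpha)^{-2}\log(v/4)$.
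\end{thm}

\begin{thm}[Leighton and Rao~\cite{LR}]\label{thm:lr}
In a bounded-degree graph with $k\ge2$ nodes and edge expansion at least $\alpha$, any collection of disjoint pairs of nodes can be joined by paths of length $O(\log k/\alpha)$ such that each edge lies on $O(\log k/\alpha)$ paths.
\end{thm}

\end{document}
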